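\documentclass[oneside,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[top=1.8cm,bottom=2cm,right=2cm,left=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\textit{\roman*})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\btau}{\overline{\tau}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

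\begin{document}

\title{On stopping randomized Gauss--Markov bridges\\ with a misspecified or unknown terminal law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the value of optimally stopping a Gauss--Markov process, conditioned on a terminal law with finite mean, depends on that law. If the law is altered inside a fixed compact interval by a Wasserstein-$1$ distance $\delta$, the largest possible change in value is asymptotic to $2\delta\ln\ln(1/\delta)$, whatever the process and the interval. At a given law with a positive H\"older density around the interval, the constant $2$ is multiplied by the maximal conditional probability that the largest optimal rule waits until the horizon. In particular, the value is not Lipschitz in the terminal law. We then assume that the covariance between the process and its terminal value has a positive time derivative, as it does for Brownian and Ornstein--Uhlenbeck dynamics. For unrestricted pairs of laws the modulus of continuity is then of exact order $\delta\sqrt{\ln(1/\delta)}$, and a stochastically smaller law can have a larger value. Under the same assumption, $n$ independent terminal values can stand in for an unknown law: the minimax loss over all laws with finite mean lies between $c/\sqrt n$ and $C(\ln n)^2/\sqrt n$.
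\end{abstract}
\begin{flushleft}
\small\textbf{Keywords:} Optimal stopping; Brownian bridge; Gauss--Markov processes; Wasserstein distance; law of the iterated logarithm; minimax regret.
\end{flushleft}

\section{Introduction}

A forecast of the value of a process at a future date can be built into an Optimal Stopping Problem (OSP) by conditioning the process to end with the forecast distribution, called the prior. No prior is known exactly. It is elicited, estimated from data, or replaced by a discrete law for computation. The usefulness of the model therefore depends on how much an error in the prior can cost.

For a Brownian Bridge (BB) with a known pinning point, the OSP was solved by \cite{Shepp}; see also \cite{EW} and, for Gauss--Markov bridges, \cite{ADG}. Random pinning points go back to \cite{Boyce} and \cite{Follmer}. \cite{LLL} and \cite{EV} showed that the shape of the stopping region depends strongly on the prior, and that two atoms suffice to disconnect it. \cite{AD}, whose work is our starting point, replaced the underlying Brownian Motion (BM) by an arbitrary Gauss--Markov Process (GMP) and called the result a randomized Gauss--Markov Bridge (rGMB). They ordered the values of priors that are ordered in likelihood ratio, and studied continuity in the initial condition through a Wasserstein coupling of the pinning points. To our knowledge, no modulus of continuity with respect to the prior has been obtained.

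Two rGMBs whose priors are at Wasserstein-$1$ distance $\delta$ can be coupled so that their paths are at mean distance $O(\delta)$. This does not settle the question, because nearby paths may carry different information. Stopping values are in general controlled by adapted distances \citep{BBBE,BBPSZ}. In discrete time, these have been bounded by powers smaller than one of the Wasserstein distance, for laws with Lipschitz kernels \citep{BLPW} or Sobolev densities \citep{AHP}. Here time is continuous, the prior may be singular, and the path reveals the pinning point at an exploding rate near the horizon.

In this paper we prove three results, for priors with finite mean and for the identity payoff.

The first holds for every GMP (Theorem \ref{th:local}). Over pairs of priors that differ only on a fixed compact interval, the modulus of continuity of the value is
\[
(2+o(1))\,\delta\ln\ln(1/\delta).
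\]
We also find the exact constant at each prior with a positive H\"older density around the interval. It is twice the maximum, over pinning points in the interval, of the probability that the largest optimal rule waits until the horizon. It follows that coupling the pinning points does not, in general, bound the difference of the values.

The other two results assume that the covariance between the GMP and its terminal value has a positive time derivative. This is the case whenever the variance of the GMP is non-decreasing. Over all pairs of priors, the modulus of continuity then has exact order $\delta\sqrt{\ln(1/\delta)}$ (Theorem \ref{th:global}), with constants that involve no bound on supports or moments. The lower bound is attained by moving mass downwards, so the likelihood-ratio order in the comparison result of \cite{AD} cannot be relaxed to the usual stochastic order. Finally, if only $n$ independent past terminal values are available, there is a rule whose expected loss is at most $C(\ln n)^2/\sqrt n$ simultaneously for all priors, and no method achieves less than $c/\sqrt n$ (Theorem \ref{th:learning}). Earlier work on learning to stop treats other models, such as ergodic diffusions with an optimal threshold in a known compact interval \citep{CDS} or independent offers from a parametric family \citep{RZZ}. Here the payoff is unbounded and the stopping region has no prescribed shape.

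Our method is to regard the expected payoff of a fixed rule as a function of the pinning point and to differentiate the likelihood ratio, a classical device of sequential analysis \citep{Siegmund}. The derivative turns out to be, essentially, the normalized squared error of a stopped sample mean. It is known that stopping at an iterated-logarithm boundary makes this error unbounded; see \citet[Example 3]{SRR}. The work lies in transferring this effect to the optimal value, and in controlling distant pinning points.

Section \ref{sec:model} sets up the problem and computes the sensitivity of a fixed rule. Section \ref{sec:local} treats perturbations on a compact interval, Section \ref{sec:global} arbitrary perturbations, and Section \ref{sec:learning} unknown priors. Two standard estimates are collected in the Appendix.

\section{Randomized Gauss--Markov bridges}\label{sec:model}

\subsection{Gauss--Markov processes}

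Let $X=(X_t)_{t\in[0,T]}$ solve
\[
\rmd X_t=(\alpha(t)+\beta(t)X_t)\,\rmd t+\zeta(t)\,\rmd B_t,\qquad X_0=x_0,
\]
where $B$ is a BM and $\alpha$, $\beta$ and $\zeta>0$ are continuous. Put $\varphi(t)=\exp\int_0^t\beta$, $h(t)=\int_0^t\zeta^2/\varphi^2$ and $s=h(t)/h(T)$. The classical representation of a GMP, used also by \cite{AD}, gives
\begin{align}\label{eq:repr}
\frac{X_t-\E[X_T]}{\sqrt{\Var[X_T]}}=G_s:=a_0(s)+a_1(s)Y_s,\qquad s\in[0,1],
\end{align}
where $Y$ is a standard BM started at $0$, $a_0,a_1\in C^1[0,1]$, $a_1(s)=\varphi(t)/\varphi(T)>0$, $a_0(1)=0$ and $a_1(1)=1$. We set
\[
k(s):=s\,a_1(s)=\Cov[X_t,X_T]/\Var[X_T].
\]
The time change preserves stopping times, and the standardization in \eqref{eq:repr} multiplies differences of values and Wasserstein distances by the same constant. We therefore work with $G$, and our three theorems hold for $X$ as stated, with the horizon $T$ in place of $1$. Unless said otherwise, $c$ and $C$ denote positive constants that depend only on the GMP and may change from line to line.

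\subsection{Conditioning on a terminal law}

Let $Y$ be the canonical process on $C[0,1]$, let $(\cF_s)$ be its right-continuous filtration, and put $Z=Y_1=G_1$. Denote by $\P_z$ the law of the BB from $0$ to $z$. A \emph{prior} is a probability measure $\nu$ on $\R$ with finite mean, and the rGMB with prior $\nu$ is $G$ under $\P^\nu:=\int\P_z\,\nu(\rmd z)$. We write $\dirac_z$ for the unit mass at $z$. The Wasserstein-$1$ distance between priors with distribution functions $F_\nu$ and $F_{\nu'}$ is $\cW(\nu,\nu')=\int|F_\nu-F_{\nu'}|\,\rmd z$.

Under $\P_z$, the process $b_s:=Y_s-sz$ is a standard BB. Define
\[
b^*:=\sup_{s\le1}|b_s|,\qquad S_s:=\frac{b_s}{1-s},\qquad Q_s:=\frac{b_s^2}{1-s},\qquad u(s):=\frac{s}{1-s}.
\]
The symbols $b$, $S$ and $Q$ always refer to the point $z$ of the measure $\P_z$ in use. We have
\begin{align}\label{eq:G}
G_s=a_0(s)+zk(s)+a_1(s)b_s,\qquad \rmd G_s=D^z_s\,\rmd s+a_1(s)\,\rmd w_s,
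\end{align}
where $w$ is a $\P_z$-BM and
\begin{align}\label{eq:drift}
D^z_s=a_0'+a_1'Y_s+a_1\frac{z-Y_s}{1-s}=a_0'+zk'+\Big(a_1'-\frac{a_1}{1-s}\Big)b_s .
\end{align}
Note that $\E_z\int_0^1|D_s^z|\,\rmd s\le C(1+|z|)$. Under $\P^\nu$, the drift $D^\nu_s$ of $G$ is given by the first expression in \eqref{eq:drift} with $\E^\nu[Z\mid\cF_s]$ in place of $z$.

Under $\P_z$, the process $S$ is a BM run with the clock $u$. For $s<1$ and $v\in\R$,
\begin{align}\label{eq:LR}
\frac{\rmd\P_{z+v}}{\rmd\P_z}\Big|_{\cF_s}=\exp\big\{vS_s-v^2u(s)/2\big\},\qquad
\sup_{A\in\cF_s}|\P_{z+v}(A)-\P_z(A)|\le|v|\sqrt{u(s)}.
\end{align}
In particular, all the measures $\P_z$ and $\P^\nu$ are equivalent on $\cF_s$.

\subsection{The optimal stopping problem}

A \emph{rule} is an $(\cF_s)$-stopping time $\tau\le1$. Its payoff and the value of the OSP are
\[
J_\tau(z):=\E_z[G_\tau],\qquad J_\tau(\nu):=\int J_\tau\,\rmd\nu,\qquad V(\nu):=\sup_\tau J_\tau(\nu).
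\]
The process $G$ is continuous and $\E^\nu[\sup_s|G_s|]<\infty$. By the general theory \citep{EK}, its Snell envelope under $\P^\nu$ is a martingale minus a continuous non-decreasing process $\Lambda$ with $\Lambda_0=0$, and $\btau^\nu:=\inf\{s:\Lambda_s>0\}\wedge1$ is the largest optimal rule. Optional sampling gives
\begin{align}\label{eq:gap}
V(\nu)-J_\tau(\nu)\ge\E^\nu[\Lambda_\tau]\qquad\text{for every rule }\tau.
\end{align}
Two rules that agree $\P^\nu$-a.s.\ agree $\P_z$-a.s.\ for every $z$, by the equivalence on each $\cF_s$, $s<1$. Hence $\P_z(\btau^\nu=1)$ is well defined for every $z$. We will also use that an optimal rule a.s.\ does not stop in a relatively open subset of $[0,1)\times\R$ on which $D^\nu>0$, since waiting until the exit from that set would be strictly better.

\begin{proposition}[Sensitivity of a fixed rule]\label{pr:fixed}\
\begin{enumerate}
\item Let $\tau$ be a rule and let $A\in\cF_\tau$ be an event on which $\tau$ is bounded away from $1$. Then $\P_z(A)$ and $\E_z[G_\tau;A]$ are continuously differentiable in $z$, with derivatives $\E_z[S_\tau;A]$ and $\E_z[G_\tau S_\tau;A]$. Moreover, for $s<1$,
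\begin{align}\label{eq:pointwise}
|(G_s-z)S_s-Q_s|\le C(1+|z|+|b_s|)\,|b_s|.
\end{align}
\item Let the priors $\nu$ and $\nu'$ agree outside a compact interval $I$, with $\cW(\nu,\nu')\le\delta<1$. For every rule $\tau$,
\begin{align}\label{eq:main-formula}
J_\tau(\nu')-J_\tau(\nu)=\int_I\E_z\big[Q_{\tau\wedge(1-\delta^2)}\big]\,(F_\nu-F_{\nu'})(z)\,\rmd z+O(\delta),
\end{align}
where the implied constant depends only on $I$ and the GMP.
\end{enumerate}
\end{proposition}

\begin{proof}
(\textit{i}) Evaluate the likelihood ratio \eqref{eq:LR} at $\tau$ and differentiate in $v$. This is legitimate because the suprema of $|G|$ and $|S|$ over compact subsets of $[0,1)$ have Gaussian tails. By \eqref{eq:G},
\[
(G_s-z)S_s-Q_s=\frac{a_0(s)+z(k(s)-1)+(a_1(s)-1)b_s}{1-s}\,b_s,
\]
and $a_0$, $k-1$ and $a_1-1$ are $C^1$ and vanish at $1$. This gives \eqref{eq:pointwise}.

(\textit{ii}) Let $\tau'=\tau\wedge(1-\delta^2)$. By \eqref{eq:G} and Lemma \ref{lm:BB}(\textit{iii}), $J_\tau-J_{\tau'}=O(\delta)$ on $I$. Since $\E_z[S_{\tau'}]=0$, part (\textit{i}) yields $J_{\tau'}'(z)=\E_z[(G_{\tau'}-z)S_{\tau'}]=\E_z[Q_{\tau'}]+O(1)$ on $I$. Integration by parts concludes the proof.
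\end{proof}

\section{Perturbations on a compact interval}\label{sec:local}

Fix a compact interval $I$ with non-empty interior. For a prior $\nu$, define
\[
\omega_I(\nu,\delta):=\sup\big\{|V(\nu')-V(\nu)|:\ \nu'=\nu\text{ outside }I,\ \cW(\nu,\nu')\le\delta\big\}.
\]

\begin{theorem}[Iterated-logarithm modulus]\label{th:local}\ \\
The following hold for every GMP.
\begin{enumerate}
\item With the supremum taken over all priors,
\[
\lim_{\delta\downarrow0}\ \frac{\sup_\nu\omega_I(\nu,\delta)}{\delta\ln\ln(1/\delta)}=2.
\]
\item If $\nu$ has a positive H\"older continuous density on a neighborhood of $I$, then
\[
\lim_{\delta\downarrow0}\ \frac{\omega_I(\nu,\delta)}{\delta\ln\ln(1/\delta)}=2\max_{z\in I}\P_z(\btau^\nu=1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $L=\ln\ln(1/\delta)$. By \eqref{eq:main-formula} and Lemma \ref{lm:BB}(\textit{i}),
\begin{align}\label{eq:uniform}
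|J_\tau(\nu')-J_\tau(\nu)|\le(2+o(1))\,\delta L,
\end{align}
uniformly over all rules and all pairs $\nu,\nu'$ as in the definition of $\omega_I$. This is the upper bound in (\textit{i}).

In Steps 1--3, $\nu$ is as in (\textit{ii}), $\btau=\btau^\nu$, and constants may depend on $\nu$ and $I$. The continuous functions $z\mapsto\P_z(\btau\ge s)$ decrease to $\P_z(\btau=1)$ as $s\uparrow1$. By compactness, $p:=\max_{z\in I}\P_z(\btau=1)$ is attained at some $z_0$, and $\max_{z\in I}\P_z(\btau\ge s)\downarrow p$.

\medskip
\emph{Step 1: the upper bound in (ii).}
Let $\nu'$ be as in the definition of $\omega_I(\nu,\delta)$, and let $\tau$ be optimal for whichever of $\nu$ and $\nu'$ has the larger value. Then $|V(\nu')-V(\nu)|\le|J_\tau(\nu')-J_\tau(\nu)|$. By \eqref{eq:uniform}, $V(\nu)-J_\tau(\nu)\to0$ as $\delta\downarrow0$, uniformly in $\nu'$.

Fix $s<1$. By \eqref{eq:gap}, $\E^\nu[\Lambda_s;\btau<s\le\tau]\to0$. Since $\Lambda_s>0$ on $\{\btau<s\}$, we get $\P^\nu(\btau<s\le\tau)\to0$. This event belongs to $\cF_s$, and by \eqref{eq:LR} the densities $\rmd\P_z/\rmd\P^\nu$ on $\cF_s$, $z\in I$, have a common integrable bound. Therefore
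\[
\max_{z\in I}\P_z(\tau\ge s)\le\max_{z\in I}\P_z(\btau\ge s)+o(1).
\]
Next, $Q_{\tau\wedge(1-\delta^2)}\le\sup_{r\le s}Q_r+\Ind_{\{\tau\ge s\}}\sup_{r\le1-\delta^2}Q_r$. For every $\eta>0$, Lemma \ref{lm:BB}(\textit{i}) then gives
\[
\E_z\big[Q_{\tau\wedge(1-\delta^2)}\big]\le C_{s,\eta}+(2+\eta)L\,\P_z(\tau\ge s).
\]
Insert this in \eqref{eq:main-formula}, and let $\delta\downarrow0$, then $s\uparrow1$ and $\eta\downarrow0$. We obtain $\limsup\omega_I(\nu,\delta)/(\delta L)\le2p$.

\medskip
\emph{Step 2: a perturbation and a rule that exploits it.}
Let $m>0$ be the minimum of the density of $\nu$ on $I$, and let $\gamma\in(0,1]$ be its H\"older exponent. Put $\ell=\sqrt{\delta/m}$ and choose an interval $I_\ell\subset I$ of length $2\ell$ that contains $z_0$. Obtain $\nu'$ from $\nu$ by subtracting $m$ from the density on the left half of $I_\ell$ and adding $m$ on the right half. Then $F_\nu-F_{\nu'}$ is non-negative, vanishes outside $I_\ell$, and has integral $m\ell^2=\delta$.

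Fix $\eta>0$ so small that $(1-2\eta)(2+\gamma)>2$, and set
\[
s_0=1-\ell^{2-2\eta},\qquad s_1=1-\ell^{2-\eta},\qquad \varrho=\ell^{1-2\eta},\qquad \lambda=(2-\eta)\ln\ln(1/\ell).
\]
Define $H=\{|Y_{s_0}-z_0|\le\varrho\}$, $A=H\cap\{\btau>s_0\}\in\cF_{s_0}$, and
\[
\sigma=\inf\{s\ge s_0:(Y_s-sz_0)^2\ge\lambda(1-s)\}\wedge s_1.
\]
Let $\tau$ be the rule equal to $\sigma$ on $A$ and to $\btau$ elsewhere.

We have $\P_{z_0}(\btau>s_0)\ge p$ and $\P_{z_0}(H)\to1$, while $\P_{z_0}(\sigma<s_1)\to1$ by Lemma \ref{lm:BB}(\textit{ii}). For $z\in I_\ell$, the measures $\P_z$ and $\P_{z_0}$ differ on $\cF_{s_1}$ by at most $2\ell^{\eta/2}$, by \eqref{eq:LR}. Hence $\P_z(A\cap\{\sigma<s_1\})\ge p-o(1)$, uniformly in $z\in I_\ell$. On this event, $\sqrt{Q_\tau}\ge\sqrt\lambda-2\ell^{\eta/2}$ under $\P_z$. Since $s_1<1-\delta^2$ for small $\delta$, formula \eqref{eq:main-formula} gives
\begin{align}\label{eq:gain}
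J_\tau(\nu')-J_\tau(\nu)\ge\big((2-\eta)p-o(1)\big)\,\delta L.
\end{align}

\medskip
\emph{Step 3: the rule is almost optimal for $\nu$.}
Let $g(z)=J_{\btau}(z)-J_\tau(z)=\E_z[G_{\btau}-G_\sigma;A]$. On $A$, both times lie in $[s_0,1]$. If $|z-z_0|\le4\varrho$, then $|g(z)|\le C\sqrt{1-s_0}\le C\varrho$. If $|z-z_0|>4\varrho$ and $\delta$ is small, then $H$ forces $|b_{s_0}|\ge|z-z_0|/2$, and the Cauchy--Schwarz inequality gives
\[
|g(z)|\le C(1+|z|)\exp\Big\{-\frac{(z-z_0)^2}{16(1-s_0)}\Big\}.
\]
This is $o(\ell^2)$ uniformly in such $z$, because $\varrho^2/(1-s_0)=\ell^{-2\eta}$.

Let $\cN$ be the standard normal law, so that $Y$ is a BM under $\P^{\cN}$. Then
\[
\Big|\int g\,\rmd\cN\Big|\le\E^{\cN}\Big[\Ind_H\int_{s_0}^1|a_0'+a_1'Y_s|\,\rmd s\Big]\le C\varrho(1-s_0)\le C\varrho^3.
\]
Choose $c_0$ so that the densities of $\nu$ and $c_0\cN$ agree at $z_0$. They differ by $O(\varrho^\gamma)$ on $\{|z-z_0|\le4\varrho\}$. Consequently,
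\[
V(\nu)-J_\tau(\nu)=c_0\int g\,\rmd\cN+\int g\,\rmd(\nu-c_0\cN)\le C\varrho^{2+\gamma}+o(\ell^2)=o(\delta).
\]
Together with \eqref{eq:gain}, this gives $V(\nu')-V(\nu)\ge((2-\eta)p-o(1))\delta L$. Letting $\eta\downarrow0$ proves (\textit{ii}).

\medskip
\emph{Step 4: the lower bound in (i).}
Let $\nu$ be normal with mean $\theta$ and variance $1$. Then $Y$ is a BM with drift $\theta$, and $D^\nu_s=a_0'+a_1'Y_s+\theta a_1$. For large $\theta$ this is positive while $|Y_s|<c\theta$. Hence, for a fixed $z\in I$,
\[
\P_z(\btau^\nu=1)\ge\P_z\Big(\sup_s|Y_s|<c\theta\Big)\longrightarrow1\qquad\text{as }\theta\to\infty.
\]
Applying (\textit{ii}) to these priors completes the proof.
\end{proof}

Thus, at a prior as in (\textit{ii}), the value fails to be Lipschitz as soon as $\P^\nu(\btau^\nu=1,\,Z\in I)>0$. For a BM with its own terminal law, every rule is optimal and the limit in (\textit{ii}) is $2$.

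\begin{remark}
Drive two rGMBs by the same bridge $b$ and couple their pinning points optimally. By \eqref{eq:G}, the mean uniform distance between their paths is $\cW(\nu,\nu')\max k$. Theorem \ref{th:local} shows that no multiple of this quantity bounds $|V(\nu)-V(\nu')|$ in general. The reason is that a stopping time of one process need not be one of the other. \citet[Proposition 4]{AD} use a comparison of this type for two posteriors of a single prior, to obtain local Lipschitz continuity in the initial condition. Our result does not contradict that conclusion, but it shows that the coupling alone does not justify the comparison.
\end{remark}

\begin{remark}
If the payoff is $\psi(G_\tau)$ for a $1$-Lipschitz function $\psi$, as for American puts and calls, then \eqref{eq:uniform} still holds. Indeed, $|(\psi(G_s)-\psi(z))S_s|\le|(G_s-z)S_s|$, and the proof of Proposition \ref{pr:fixed}(\textit{ii}) bounds the derivative in the same way.
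\end{remark}

\section{Arbitrary perturbations}\label{sec:global}

The error term in \eqref{eq:pointwise} grows with $|z|$, so the preceding argument gives no uniform bound on the whole line. We now show that every rule is almost dominated, simultaneously for all pinning points, by a rule whose payoff is globally Lipschitz. The rest of the paper relies on the following condition on the unconditioned GMP.

\begin{assumption}[Increasing covariance with the terminal value]\label{asm}\ \\
The number $\kappa:=\min_{[0,1]}k'$ is positive. Equivalently, $\zeta^2(t)+\beta(t)\Var[X_t]>0$ for all $t\in[0,T]$.
\end{assumption}

The derivative of $\Var[X_t]$ is $\zeta^2(t)+2\beta(t)\Var[X_t]$, so Assumption \ref{asm} holds whenever the variance is non-decreasing. This covers $\beta\ge0$, as well as constant $\beta$ and $\zeta$, with any $\alpha$.

\begin{lemma}[The cost and the benefit of waiting]\label{lm:waiting}\ \\
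Under Assumption \ref{asm}, there are positive constants $C_0$, $C_1$, $c_1$ and $R_0$ with the following properties.
\begin{enumerate}
\item For all $z\in\R$ and all rules $\sigma\le\tau$, on the event $\{\sigma\le1/2\}$,
\[
\E_z[G_\tau-G_\sigma\mid\cF_\sigma]\le\E_z\Big[\big(\tau\wedge\tfrac34-\sigma\big)\Big(C_0\big(1+z^++\sup_{s\ge\sigma}|b_s|\big)-\kappa z^-\Big)\,\Big|\,\cF_\sigma\Big].
\]
\item For every $R\ge R_0$ and every rule $\tau$, there is a rule $\tau'$ such that, for all $z\in\R$,
\[
J_{\tau'}(z)\ge J_\tau(z)-C_1/R+c_1R\,\P_z(\tau\le1/2)\,\Ind_{\{z\ge R\}}.
\]
In particular, if $\tau$ is optimal for a prior $\nu$, then
\begin{align}\label{eq:tail}
\P^\nu(Z\ge R,\ \tau\le1/2)\le C/R^2.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(\textit{i}) Let $\Theta=1+z^++\sup_{s\ge\sigma}|b_s|$. By \eqref{eq:drift}, $D^z\le C\Theta-\kappa z^-$ on $[\sigma,3/4]$. On $\{\tau>3/4\}$ we have $G_\tau-G_{3/4}\le C\Theta$, because $k$ is increasing, and $\tau\wedge\frac34-\sigma\ge1/4$. Adding the two contributions gives the claim.

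(\textit{ii}) Let $d=\max a_1^2/(\kappa R)$. Set $\tau'=\tau$ on $\{\tau>1/2\}$, and $\tau'=\inf\{s\ge\tau:G_s\le G_\tau-d\}\wedge1$ otherwise. Then $G_{\tau'}\ge G_\tau-d$ always. Let $z\ge R$. If $c$ is small and $R_0$ is large, then on $\{\tau\le1/2,\ b^*\le cR\}$,
\[
G_s-G_\tau\ge\frac{\kappa R}{2}(s-\tau)+\int_\tau^sa_1\,\rmd w\quad\text{for }\tau\le s\le\tfrac34,\qquad
G_s-G_\tau\ge\frac{\kappa R}{8}\quad\text{for }s\ge\tfrac34.
\]
By the exponential martingale inequality, the first lower bound ever reaches $-d$ with conditional probability at most $e^{-1}$ given $\cF_\tau$. So, with probability at least $\frac12\P_z(\tau\le1/2)-\P_z(b^*>cR)$, we have $\tau'=1$ and $G_{\tau'}-G_\tau\ge\kappa R/8$. Since $R\,\P_z(b^*>cR)\le C/R$, the inequality follows. Integrating it with respect to $\nu$ gives \eqref{eq:tail}.
\end{proof}

\subsection{Safeguarded rules}

For a small $\eps>0$, let $K=K_0\sqrt{\ln(1/\eps)}$, where $K_0$ is a large constant depending only on the GMP. With the convention $\inf\emptyset=1$, define
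\begin{align*}
\sigma_\eps&:=\inf\big\{s\le1/2:Y_s\le-K\sqrt{s+\eps}\big\},\\
\cA&:=\big\{(s,y):\eps\le s\le1-\eps,\ y\le K\sqrt{s/(1-s)}\big\}.
\end{align*}
The \emph{safeguarded version} of a rule $\tau$ is
\[
\tau^\eps:=\sigma_\eps\wedge\inf\{s\ge\tau:(s,Y_s)\in\cA\}.
\]
It stops when the path gives overwhelming evidence of a negative drift. It postpones stopping while there is overwhelming evidence of a positive drift, and near the two ends of the time interval. The construction does not involve any prior.

\begin{proposition}[Domination by rules with Lipschitz payoff]\label{pr:safe}\ \\
Under Assumption \ref{asm}, for all sufficiently small $\eps$ and every rule $\tau$:
\begin{enumerate}
\item $J_{\tau^\eps}(z)\ge J_\tau(z)-CK\sqrt\eps$ for all $z\in\R$;
\item $J_{\tau^\eps}$ is Lipschitz on $\R$ with constant $CK$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Xi=\sup_s|b_s|/\sqrt{s(1-s)+\eps}$, so that $b^*\le\Xi$. Put $\eta=\min\{1/2,\kappa/(4C_0)\}$ and $\Omega_0=\{\Xi\le\eta K\}$. By Lemma \ref{lm:BB}(\textit{iii}), we can choose $K_0$ so that, for small $\eps$,
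\begin{align}\label{eq:bad}
\E_z[(1+\Xi)^2;\Omega_0^c]\le\eps^{20}.
\end{align}
In particular, $\E_z[\Xi^2]\le CK^2$. We first record three facts. The definition of $\sigma_\eps$ gives
\begin{align}\label{eq:negative}
sz^-\le(K+\Xi)\sqrt{s+\eps}\qquad\text{for }s\le\sigma_\eps\wedge\tfrac12.
\end{align}
For $z\ge0$, we claim that
\begin{gather}
\eps\le\tau^\eps\le1-\eps\quad\text{and}\quad z\sqrt{\tau^\eps(1-\tau^\eps)}\le2K\qquad\text{on }\{\tau^\eps<1\}\cap\Omega_0,\label{eq:positive}\\
\E_z\big[(1+z+\Xi)^2;\{\tau^\eps<1\}\cap\Omega_0^c\big]\le C\eps^9.\label{eq:negligible}
\end{gather}
Indeed, if $z\ge0$ and $\sigma_\eps\le1/2$, then $\Xi\ge K$ and $Y$ reaches $-\sqrt\eps$. The latter has probability at most $e^{-2z\sqrt\eps}$. Taking the geometric mean with \eqref{eq:bad},
\begin{align}\label{eq:wrong-stop}
\{\sigma_\eps\le1/2\}\subset\Omega_0^c,\qquad\P_z(\sigma_\eps\le1/2)\le\eps^{10}e^{-z\sqrt\eps}\qquad(z\ge0).
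\end{align}
If instead $\tau^\eps<\sigma_\eps$, then $(s,Y_s)\in\cA$ at $s=\tau^\eps$, so $sz\le K\sqrt{s/(1-s)}+|b_s|$. As $s(1-s)\ge\eps/2$, this gives $z\sqrt{s(1-s)}\le K+2\Xi$, and hence $z\le C(K+\Xi)/\sqrt\eps$. These observations and \eqref{eq:bad} prove \eqref{eq:positive} and \eqref{eq:negligible}.

\medskip
(\textit{i}) We first pass from $\tau$ to $\tau\wedge\sigma_\eps$. Lemma \ref{lm:waiting}(\textit{i}), applied to $\sigma_\eps\le\tau\vee\sigma_\eps$, gives
\[
J_\tau(z)-J_{\tau\wedge\sigma_\eps}(z)\le\E_z\big[\big(C_0(1+z^++\Xi)-\kappa z^-\big)^+;\sigma_\eps\le1/2\big].
\]
For $z\ge0$ this is at most $C\eps^9$, by \eqref{eq:negligible} and \eqref{eq:wrong-stop}. For $z<0$, on $\{\sigma_\eps\le1/2\}\cap\Omega_0$ we have $\sigma_\eps z^-\ge(1-\eta)K\sqrt{\sigma_\eps+\eps}$. Thus $z^-\ge K/2$, and the integrand vanishes there by the choice of $\eta$. By \eqref{eq:bad}, the loss is at most $C\eps^{20}$.

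Between $\tau\wedge\sigma_\eps$ and $\tau^\eps$, we have $s<\sigma_\eps$ and $(s,Y_s)\notin\cA$. Therefore
\[
J_{\tau\wedge\sigma_\eps}(z)-J_{\tau^\eps}(z)\le\E_z\int_0^{\sigma_\eps}(D^z_s)^-\,\Ind_{\{(s,Y_s)\notin\cA\}}\,\rmd s,
\qquad (D^z_s)^-\le C\Big(1+z^-+\frac{|b_s|}{1-s}\Big).
\]
The times $s<\eps$ contribute at most $CK\sqrt\eps$, by \eqref{eq:negative} at $s=\sigma_\eps\wedge\eps$. The times $s>1-\eps$ occur only if $\sigma_\eps=1$, and then $z^-\le2(K+\Xi)$. Since $\E_z|b_s|\le\sqrt{1-s}$, they also contribute at most $CK\sqrt\eps$. At the remaining times, $Y_s>K\sqrt{s/(1-s)}$. In terms of the standard normal variable $U_s=b_s/\sqrt{s(1-s)}$, this implies $z\sqrt{s(1-s)}>K-|U_s|$, and \eqref{eq:drift} gives
\[
\sqrt{s(1-s)}\,D^z_s\ge\kappa K-C(1+|U_s|).
\]
These times contribute at most $\pi\,\E_z[(C(1+|U_{1/2}|)-\kappa K)^+]$, which is below $\eps$ when $K_0$ is large.

\medskip
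(\textit{ii}) Write $\tau$ for $\tau^\eps$. It takes values in $[0,1-\eps]\cup\{1\}$. Since $G_1=z$ under $\P_z$, we have $J_\tau(z)=z-\rho_0(z)-\rho_1(z)$, where
\begin{align}\label{eq:rho}
\rho_i(z):=\E_z[z-G_\tau;A_i],\qquad A_0=\{\tau\le1/2\},\qquad A_1=\{1/2<\tau<1\}.
\end{align}
By Proposition \ref{pr:fixed}(\textit{i}),
\begin{align}\label{eq:rho-derivative}
\rho_i'(z)=\P_z(A_i)+\E_z[(z-G_\tau)S_\tau;A_i].
\end{align}
Lemma \ref{lm:BB}(\textit{i}) gives $\E_z[Q_\tau;\tau<1]\le CK$. For $z\ge0$, we also have $z\,\E_z[|b_\tau|;\tau<1]\le CK$, by \eqref{eq:positive}, \eqref{eq:negligible} and Lemma \ref{lm:BB}(\textit{iii}). So \eqref{eq:pointwise} yields
\begin{align}\label{eq:rho-Lipschitz}
|\rho_0'(z)|+|\rho_1'(z)|\le CK\qquad(z\ge0).
\end{align}
For $z<0$, write $(G_s-z)S_s=z(k(s)-1)S_s+(a_0(s)+a_1(s)b_s)S_s$. The second term is at most $C(|b_s|+Q_s)$ in absolute value, so it contributes at most $CK$ to $|J_\tau'(z)|$. For the first, let $\tau'=\tau\wedge\frac12$. Using $|(k(s)-1)S_s|\le Cb^*$, $\E_z[S_{\tau'}]=0$ and $\Ind_{\{\tau>1/2\}}\le2\tau'$, we find
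\[
\big|\E_z[(k(\tau)-1)S_\tau;\tau<1]\big|\le\big|\E_z[k(\tau')S_{\tau'}]\big|+C\,\E_z[b^*;\tau>1/2]\le C\,\E_z[\tau'b^*].
\]
By \eqref{eq:negative}, $|z|\,\E_z[\tau'b^*]\le\E_z[(K+\Xi)b^*]\le CK$. This completes the proof.
\end{proof}

\subsection{The global modulus of continuity}

\begin{theorem}[Sharp modulus over all priors]\label{th:global}\ \\
Under Assumption \ref{asm}, the following hold for all sufficiently small $\delta>0$.
\begin{enumerate}
\item Any two priors with $\cW(\nu,\nu')\le\delta$ satisfy
\[
|V(\nu)-V(\nu')|\le C\delta\sqrt{\ln(1/\delta)}.
\]
If $\tau$ is optimal for $\nu$ and $\eps=\delta^2$, then also $V(\nu')-J_{\tau^\eps}(\nu')\le C\delta\sqrt{\ln(1/\delta)}$.
\item There are priors $\nu_-$ and $\nu_+$, with three atoms each, such that $\cW(\nu_-,\nu_+)=\delta$, $\nu_-$ is stochastically smaller than $\nu_+$, and
\[
V(\nu_-)-V(\nu_+)\ge c\,\delta\sqrt{\ln(1/\delta)}.
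\]
\end{enumerate}
\end{theorem}

\begin{proof}
(\textit{i}) By Proposition \ref{pr:safe},
\[
V(\nu')\ge J_{\tau^\eps}(\nu')\ge J_{\tau^\eps}(\nu)-CK\delta\ge V(\nu)-2CK\delta.
\]
The same bound with the roles of $\nu$ and $\nu'$ exchanged gives both claims.

\medskip
(\textit{ii}) We choose a small $s_1\le1/5$ depending only on the GMP, then a large $M$, and then let $R\to\infty$. Let $\nu_\pm$ be the priors proportional to
\[
\dirac_R+e^{-4R}\dirac_{-3R}+e^{-R^2}\dirac_{-R\pm M},
\]
and let $m$ be the normalized weight of the last atom. The distance $\delta=2Mm$ between them takes all small values as $R$ varies, and $R\sim\sqrt{\ln(1/\delta)}$. Let $\tau$ be optimal for $\nu_+$. We show that $\tau$ tends to wait under $\P_{-R+M}$ and to stop early under $\P_{-R-M}$.

Put $\Sigma_s=(Y_s+Rs)/(1-s)$. Under $\P_{-R+v}$ this is a BM with drift $v$, run with the clock $u$. Consider the region where $s\le s_1$ and $|\Sigma_s|\le\sqrt R$. There $u(s)\le1/4$, so by \eqref{eq:LR} the posterior weights of the three atoms of $\nu_+$ are proportional to
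\begin{align}\label{eq:weights}
e^{2R(\Sigma_s+1)},\qquad e^{-2R(\Sigma_s+1)},\qquad\text{and a number smaller than }e^{-R^2/3}.
\end{align}
The posterior mean is thus $R+o(1)$ where $\Sigma_s\ge-1/2$, and $-3R+o(1)$ where $\Sigma_s\le-2$. Also, $|Y_s|\le Rs_1+\sqrt R$. If $s_1$ is small, \eqref{eq:drift} shows that in this region
\begin{align}\label{eq:signs}
D^{\nu_+}_s\ge1\quad\text{when }\Sigma_s\ge-1/2,\qquad D^{\nu_+}_s\le-1\quad\text{when }\Sigma_s\le-2.
\end{align}

Under $\P_{-R+M}$, the process $\Sigma$ stays in $(-1/2,\sqrt R)$ up to time $s_1$ with probability at least $1-e^{-M}-o(1)\ge1/2$. By \eqref{eq:signs}, $\tau\ge s_1$ a.s.\ on that event. Hence
\begin{align}\label{eq:waits}
\E_{-R+M}[k(\tau)]\ge k(s_1)/2.
\end{align}

Define $s_2$ by $u(s_2)=M^{-1/2}$, and let $A=\{-2\sqrt M\le\Sigma_{s_2}\le-3\}$. Under $\P_{-R-M}$, the variable $\Sigma_{s_2}$ is normal with mean $-\sqrt M$ and variance $M^{-1/2}$. Fix $M$ so large that $s_2\le s_1/2$ and $k(s_2)+\P_{-R-M}(A^c)\le k(s_1)/4$. We claim that $\tau\le s_2$ a.s.\ on $A$ when $R$ is large. Since $k\le1$, this implies
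\begin{align}\label{eq:stops}
\E_{-R-M}[k(\tau)]\le k(s_1)/4.
\end{align}

The proof of the claim is a probabilistic form of the barrier argument of \cite{BF}. Let
\[
A'=A\cap\{\tau>s_2\},\qquad \sigma=\inf\{s\ge s_2:|\Sigma_s-\Sigma_{s_2}|=1\}\wedge s_1,\qquad \vartheta=\E^{\nu_+}[\tau\wedge\sigma-s_2;A'].
\]
The non-negative process $(\Sigma_s-\Sigma_{s_2})^2+(s-s_2)/(s_1-s_2)$ vanishes at $s_2$, is at least $1$ at $\sigma$, and has drift at most $CR$ in between. Thus $\P^{\nu_+}(A'\cap\{\tau>\sigma\})\le CR\,\vartheta$.

On $A'$, we bound the conditional gain after $\sigma$ by Lemma \ref{lm:waiting}(\textit{i}). Under each $\P_z$, given $\cF_\sigma$, the variable $\sup_{s\ge\sigma}|b_s|$ is stochastically dominated by $|b_\sigma|$ plus an independent copy of $b^*$. For $z=-3R$ we have $|b_\sigma|\le2Rs_1+\sqrt R$, so the gain is at most $e^{-cR^2}$ if $s_1$ is small. For the other two atoms it is at most $CR$, and their posterior probability is at most $2e^{-4R}$ by \eqref{eq:weights}. Hence $\E^{\nu_+}[G_{\tau\vee\sigma}-G_\sigma\mid\cF_\sigma]\le e^{-R}$ on $A'$. The optimality of $\tau$ and \eqref{eq:signs} now give
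\[
0\le\E^{\nu_+}[G_\tau-G_{s_2};A']\le-\vartheta+CRe^{-R}\,\vartheta.
\]
So $\vartheta=0$ for large $R$. Then $A'\in\cF_{s_2}$ is null under $\P^{\nu_+}$, and hence under every $\P_z$. This proves the claim.

Finally, $J_\tau(z)=z\,\E_z[k(\tau)]+O(1)$ by \eqref{eq:G}. From \eqref{eq:waits} and \eqref{eq:stops},
\[
V(\nu_-)-V(\nu_+)\ge m\big(J_\tau(-R-M)-J_\tau(-R+M)\big)\ge m\big(Rk(s_1)/4-2M-C\big)\ge c\,\delta R. \qedhere
\]
\end{proof}

\section{The unknown prior case}\label{sec:learning}

Suppose now that $\nu$ is unknown, and that independent observations $Z_1,\dots,Z_n$ from $\nu$ are available before a new, independent path is stopped. A \emph{procedure} assigns a rule $\widehat\tau$ to each sample. The minimax loss is
\[
\cR_n:=\inf_{\widehat\tau}\ \sup_\nu\ \E\big[V(\nu)-J_{\widehat\tau}(\nu)\big],
\]
where the supremum runs over all priors and $\E$ is the (outer) expectation over the sample. Let $\nu_n$ be the empirical law. The supremum of $\E[\cW(\nu_n,\nu)]$ over all priors is infinite, so Theorem \ref{th:global} does not bound $\cR_n$. We use instead the following finer description of a safeguarded payoff.

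\begin{proposition}[Shape of a safeguarded payoff]\label{pr:shape}\ \\
Let Assumption \ref{asm} hold, let $\eps$ be small, and put $z^*=4K/\sqrt\eps$. Define $J^0(z)=G_0$ for $z<K$ and $J^0(z)=z$ for $z\ge K$. For every rule $\tau$ we can write $J_{\tau^\eps}=J^0+f-g$, where:
\begin{enumerate}
\item $f$ is Lipschitz with constant $CK$ on $(-\infty,K)$ and on $[K,z^*)$, and
\[
|f(z)|\le\frac{CK^2}{K+|z|}+CK\sqrt\eps\qquad\text{for all }z\in\R;
\]
\item $g$ vanishes outside $[K,z^*)$ and, on this interval, with $q(z):=\P_z(\tau^\eps\le1/2)+\eps^2$,
\[
|g(z)|\le Cz\,q(z),\qquad |g'(z)|+z|q'(z)|\le CK^2q(z).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\tau$ for $\tau^\eps$ and keep the notation of the proof of Proposition \ref{pr:safe}. With $\rho_0$ and $\rho_1$ as in \eqref{eq:rho}, let $g=\rho_0\Ind_{[K,z^*)}$. Then $f=J_\tau-G_0$ on $(-\infty,K)$, $f=-\rho_1$ on $[K,z^*)$, and $f=-\rho_0-\rho_1$ on $[z^*,\infty)$.

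(\textit{i}) The Lipschitz bounds are Proposition \ref{pr:safe}(\textit{ii}) and \eqref{eq:rho-Lipschitz}. We bound $|f|$ in four ranges.

If $z\ge z^*$, then \eqref{eq:positive} shows that $\{\tau<1\}\cap\Omega_0$ is empty, and $|f(z)|\le C\eps^9$ by \eqref{eq:negligible}.

If $K\le z<z^*$, then $1-\tau\le8K^2/z^2$ on $A_1\cap\Omega_0$. Since $|z-G_\tau|\le C(z(1-\tau)+|b_\tau|)$, Lemma \ref{lm:BB}(\textit{iii}) and \eqref{eq:negligible} give $|f(z)|\le CK^2/z+C\eps^9$.

If $-8K\le z<K$, then $|f(z)|\le C(1+|z|)\le CK$.

If $z<-8K$, let $s=\tau\wedge\frac12$. On $\Omega_0$, inequality \eqref{eq:negative} reads $s|z|\le2K\sqrt{s+\eps}$. It follows that $s<1/2$, so $\tau=s$, and that $\sqrt{s+\eps}\le\sqrt{2\eps}+4K/|z|$. Moreover, $|G_\tau-G_0|\le C(s|z|+|b_s|)\le CK\sqrt{s+\eps}$ there. Off $\Omega_0$, we have $|z|\tau\le2|z|s\le2(K+\Xi)$, and by \eqref{eq:bad} this event contributes at most $CK\eps^{20}$.

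(\textit{ii}) For $z\ge K$, on $A_0\cap\Omega_0$ we have $|b_\tau|\le\Xi\sqrt{3\tau(1-\tau)}\le CK^2/z$ by \eqref{eq:positive}. Hence $|S_\tau|\le CK^2/z$ and $|z-G_\tau|\le Cz$ there. Insert these bounds in \eqref{eq:rho}, in \eqref{eq:rho-derivative}, and in $zq'(z)=z\,\E_z[S_\tau;A_0]$. In each case $\Omega_0^c$ contributes at most $C\eps^9\le Cq(z)$, by \eqref{eq:negligible}.
\end{proof}

\begin{theorem}[Distribution-free learning]\label{th:learning}\ \\
Under Assumption \ref{asm}, for all sufficiently large $n$,
\[
\frac{c}{\sqrt n}\le\cR_n\le\frac{C(\ln n)^2}{\sqrt n}.
\]
The upper bound is attained by taking any optimal rule $\tau_n$ for the empirical law $\nu_n$ and using its safeguarded version with $\eps=1/n$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Here $K=K_0\sqrt{\ln n}$, $z^*=4K\sqrt n$ and $\widehat\tau=\tau_n^\eps$. By Proposition \ref{pr:safe}(\textit{i}), $J_{\widehat\tau}(\nu_n)\ge J_{\btau^\nu}(\nu_n)-CK/\sqrt n$. With $f$ and $g$ given by Proposition \ref{pr:shape} for $\tau_n$,
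\begin{align}\label{eq:regret}
V(\nu)-J_{\widehat\tau}(\nu)\le\frac{CK}{\sqrt n}+\int(J^0-J_{\btau^\nu})\,\rmd(\nu_n-\nu)+\int(f-g)\,\rmd(\nu_n-\nu).
\end{align}
The first integral has a non-random integrand, so its mean is zero. For an interval $\Delta$, let $d_\Delta$ be the supremum of $|\nu_n(\Delta')-\nu(\Delta')|$ over its subintervals $\Delta'$. Integration by parts gives, for $\psi$ Lipschitz on $\Delta$,
\[
\Big|\int_\Delta\psi\,\rmd(\nu_n-\nu)\Big|\le\|\psi\|_\Delta\,d_\Delta,\qquad\|\psi\|_\Delta:=\sup_\Delta|\psi|+\int_\Delta|\psi'|\,\rmd z.
\]

Consider $f$ first. Outside $[-z^*,z^*)$ it is bounded by $CK/\sqrt n$. Partition $[-z^*,K)$ and $[K,z^*)$ into intervals $\Delta$ of length comparable to $K/(K+|z_\Delta|)$, where $z_\Delta$ is the left endpoint. Then $\|f\|_\Delta\le v_\Delta:=CK^2/(K+|z_\Delta|)$, and
\[
\sum_\Delta v_\Delta^2\le C\int_{-z^*}^{z^*}\frac{K^3}{K+|z|}\,\rmd z\le CK^3\ln n\le CK^5.
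\]
By Lemma \ref{lm:empirical} and the Cauchy--Schwarz inequality, $\E[\sum_\Delta v_\Delta d_\Delta]\le CK^{5/2}/\sqrt n$.

The function $g$ may be as large as $z^*$, and here we use the optimality of $\tau_n$. Since $\{\widehat\tau\le1/2\}\subset\{\tau_n\le1/2\}\cup\{\sigma_\eps\le1/2\}$, inequality \eqref{eq:wrong-stop} gives $q(z)\le\P_z(\tau_n\le1/2)+2\eps^2$ for $z\ge0$. Apply \eqref{eq:tail} to $\nu_n$ with $R=2^jK$, and sum over the $O(\ln n)$ values of $j\ge0$ with $2^jK<z^*$. For every sample we obtain
\begin{align}\label{eq:second-moment}
\int_{[K,z^*)}z^2q(z)\,\nu_n(\rmd z)\le C\ln n.
\end{align}
Partition $[K,z^*)$ at the points $K(1+K^{-2})^j$. This produces at most $CK^2\ln n\le CK^4$ intervals $\Delta$. By Proposition \ref{pr:shape}(\textit{ii}), $q$ varies by a bounded factor on each of them, and $\|g\|_\Delta\le Cz_\Delta q(z_\Delta)$. As $q\le2$, inequality \eqref{eq:second-moment} gives
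\[
\sum_\Delta\|g\|_\Delta^2\Big(\nu_n(\Delta)+\frac1n\Big)\le C\ln n+\frac Cn\sum_\Delta z_\Delta^2\le C\ln n+\frac{CK^2(z^*)^2}{n}\le CK^4.
\]
Therefore
\[
\Big|\int g\,\rmd(\nu_n-\nu)\Big|\le CK^2\Big(\sum_\Delta\frac{d_\Delta^2}{\nu_n(\Delta)+1/n}\Big)^{1/2}.
\]
By Lemma \ref{lm:empirical}, the right-hand side has mean at most $CK^4/\sqrt n$. In view of \eqref{eq:regret}, this proves the upper bound.

\medskip
\emph{Lower bound.} We use Le Cam's two-point method. Let $R=M\sqrt n$ and
\[
\nu^0=\dirac_{-R},\qquad\nu^1=(1-1/n)\,\dirac_{-R}+(1/n)\,\dirac_R.
\]
Clearly $V(\nu^0)\ge G_0$. By Lemma \ref{lm:waiting}(\textit{ii}) with $\tau=0$, we can fix $M$ so that
\[
V(\nu^1)\ge G_0-C_1/R+c_1R/n\ge G_0+1/\sqrt n.
\]
Let $\tau$ be the rule that a given procedure assigns to the sample $(-R,\dots,-R)$. This sample has probability $1$ under $\nu^0$ and at least $1/4$ under $\nu^1$. Losses are non-negative, so it suffices to show that $\tau$ loses $c/\sqrt n$ under one of the two priors. Lemma \ref{lm:waiting}(\textit{i}) with $\sigma=0$ gives
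\[
J_\tau(-R)\le G_0-\frac{\kappa R}{2}\,\E_{-R}\big[\tau\wedge\tfrac34\big]+e^{-cn}.
\]
Let $\eta>0$ be small. If $\E_{-R}[\tau\wedge\frac34]\ge\eta^2/n$, the loss under $\nu^0$ is at least $\kappa M\eta^2/(4\sqrt n)$ for large $n$. Otherwise $\P_{-R}(\tau>\eta/n)\le\eta$, and \eqref{eq:LR} gives $\P_R(\tau>\eta/n)\le\eta+3M\sqrt\eta$. Then $J_\tau(R)\le R\,\E_R[k(\tau)]+C\le CM\sqrt\eta\,R+C$, and
\[
J_\tau(\nu^1)\le G_0+e^{-cn}+\frac Cn+\frac{CM^2\sqrt\eta}{\sqrt n}\le G_0+\frac{1}{2\sqrt n}
\]
for $\eta$ small and $n$ large. The loss under $\nu^1$ is then at least $1/(2\sqrt n)$.
\end{proof}

\begin{remark}
We do not know whether a logarithmic factor is necessary in Theorem \ref{th:learning}, nor the best constants in Theorem \ref{th:global}. Neither theorem makes a claim about GMPs that violate Assumption \ref{asm}.
\end{remark}

\section*{Appendix}

\begin{lemma}[Maximal bounds for the Brownian bridge]\label{lm:BB}\ \\
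Let $b$ be a standard BB and $Q_s=b_s^2/(1-s)$.
\begin{enumerate}
\item For each $\eta>0$ there is $C_\eta$ such that, for all $\eps\le e^{-e}$,
\[
\E\Big[\Big(\sup_{s\le1-\eps}Q_s-(2+\eta)\ln\ln(1/\eps)\Big)^+\Big]\le C_\eta.
\]
\item If $0<p_0<p_1$, then $\sup\{Q_s:\ell^{p_1}\le1-s\le\ell^{p_0}\}/\ln\ln(1/\ell)\to2$ in probability as $\ell\downarrow0$.
\item For $r>0$, $x>0$ and $\eps\le1/4$,
\[
\E\Big[\sup_{s(1-s)\le r}|b_s|\Big]\le C\sqrt r,\qquad
\P\Big(\sup_s\frac{|b_s|}{\sqrt{s(1-s)+\eps}}>x\Big)\le C\ln(1/\eps)\,e^{-cx^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b_s=B_u/(1+u)$ for a BM $B$ and $u=u(s)$, so that $Q_s=B_u^2/(1+u)$.

(\textit{i}) Let $a=1+\eta/2$. Split the range $1\le1+u\le1/\eps$ into $N\le1+\ln(1/\eps)/\ln a$ blocks $[a^j,a^{j+1}]$. The Gaussian maximal inequality on each block gives $\P(\sup_{s\le1-\eps}Q_s>x)\le2Ne^{-x/(2a)}$. The integral of this bound over $x\ge2a\ln\ln(1/\eps)$ is $4aN/\ln(1/\eps)\le C_\eta$.

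(\textit{ii}) The theorem of \cite{DE} implies that $\sup_{1\le u\le N}(B_u^2/u)/\ln\ln N\to2$ in probability as $N\to\infty$. Apply it after Brownian scaling, with $N=u(1-\ell^{p_1})/u(1-\ell^{p_0})\sim\ell^{p_0-p_1}$, and note that $Q_s=sB_u^2/u$.

(\textit{iii}) By time reversal it suffices to consider $s\le1/2$, where $|b_s|\le|B_u|$ and $u\le4s(1-s)$. The first bound follows by scaling. The second follows from the Gaussian maximal inequality on $[0,\eps]$ and on the $O(\ln(1/\eps))$ dyadic blocks that cover $[\eps,1]$.
\end{proof}

\begin{lemma}[Local discrepancy of the empirical law]\label{lm:empirical}\ \\
With $d_\Delta$ as in the proof of Theorem \ref{th:learning}, and for a universal constant $C$,
\[
\E[d_\Delta^2]\le\frac{C\nu(\Delta)}{n},\qquad\E\Big[\frac{d_\Delta^2}{\nu_n(\Delta)+1/n}\Big]\le\frac Cn.
\]
\end{lemma}

\begin{proof}
Let $N=n\nu_n(\Delta)$, a binomial variable with mean $\mu=n\nu(\Delta)$, which we may assume positive. Given $N\ge1$, the observations in $\Delta$ are independent with law $\nu(\cdot\mid\Delta)$. Their Kolmogorov--Smirnov statistic exceeds $x$ with probability at most $2e^{-2Nx^2}$ \citep{Massart}, so its second moment is at most $1/N$. Hence
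\[
\E[d_\Delta^2\mid N]\le C\big((N-\mu)^2+N\big)/n^2,
\]
which also holds for $N=0$. The first bound follows at once. For the second, use $\E[1/(N+1)]\le\min\{1,1/\mu\}$ to get
\[
\E\Big[\frac{(N-\mu)^2}{N+1}\Big]=(\mu+1)^2\,\E\Big[\frac1{N+1}\Big]-(\mu+1)\le2. \qedhere
\]
\end{proof}

\end{document}
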